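# The ensemble size needed to improve on Gaussian approximations in log-concave estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman methods compute a conditional expectation as if the underlying law were Gaussian. We ask how much any other method can gain when $(X,Y)$ is jointly log-concave and $X\in\mathbb R^n$. Suppose that the law of $X$ is known and is Gaussian, or more generally has a smooth density $e^{-V}$ with $I\preceq\nabla^2V\preceq\kappa I$ for a fixed $\kappa$. For ensembles of size $36n\le M\le e^{cn}$, we show that the minimax squared error in estimating $E[Y|X]$, in units of the minimum mean square error, is of order
$$n\left(\frac{\log(en/\log M)}{\log M}\right)^2 .$$
The lower bound allows the ensemble to be chosen adaptively. In this range the Gaussian estimate is therefore minimax up to a constant factor exactly when $M$ is polynomial in $n$, and a bounded error takes $\exp(\Theta(\sqrt n\log n))$ members. For general log-concave $X$ and independent sampling, the error can be as large as $cn/\log M$.

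*Keywords:* Gaussian approximations; Ensemble methods; Log-concave distributions; Conditional expectation; Minimax lower bounds

## 1. Introduction

The Ensemble Kalman Filter replaces a conditional expectation by the formula that would hold for Gaussian variables, with means and covariances taken from simulated transitions [1]. Borkar, Dwivedi and Sahasrabudhe [2] sought a reason for its success in Klartag's central limit theorem [3]. Under log-concavity, sparsity and Lipschitz hypotheses, they approximate $E[Y|X]$ by a Gaussian integral built from low dimensional projections. Their analysis gives no lower bound and does not involve the size of the ensemble. It leaves open how far the Gaussian approximation could be improved by making better use of the same simulations.

We answer this question, up to constants, for jointly log-concave pairs in which $X$ has a known, well-conditioned law. The worst-case squared error of the Gaussian estimate is of order $n$ times the minimum mean square error. No method using polynomially many simulations improves on this order. Larger ensembles do help, and we find the rate at which they help up to exponential size.

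Obstacles in high dimension are known for particular methods, such as particle filters [4] and kernel regression [5]. Our lower bound covers all methods. The closest earlier work is that of Bizeul and Klartag [6] on estimating a $1$-Lipschitz function in additive Gaussian noise. For Gaussian inputs and a polynomial range of noise levels, they obtain the minimax rate $\log n/\log M$ when $n^5\le M\le e^{c\sqrt n\log n}$. Like them, we use a projection estimator for the upper bound. Their models cannot supply our lower bound, because a regression model on $\mathbb R^n$ with Gaussian noise is jointly log-concave only if the regression function is affine. We also assume no smoothness of $E[Y|X]$. We prove instead that log-concavity forces it to have two square integrable derivatives, controlled by the minimum mean square error. This is the source of the exponent $2$ in the rate.

The problem is formulated below. Section 2 proves the second derivative bound, and Section 3 turns it into an estimator. Section 4 gives the matching lower bound and the main theorem. Section 5 shows that the rate fails for general log-concave inputs.

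### 1.1. Outline of the problem

Let $X\in\mathbb R^n$ have law $\mu$ and let $Y$ be real valued. Vector valued $Y$ is covered in Remark 2. Our assumptions are as follows.

**(A1)** The pair $(X,Y)$ has a log-concave density.

**(A2)** The law $\mu$ has density $e^{-V}$, where $V\in C^\infty(\mathbb R^n)$ and $I\preceq\nabla^2V\preceq\kappa I$.

The standard Gaussian law satisfies (A2) with $\kappa=1$. Let $\mathcal P(\mu)$ be the set of joint laws that satisfy (A1) and have $X\sim\mu$. For such a law put
$$H(x)=E[Y|X=x],\qquad \sigma^2=E(Y-H(X))^2 .$$
We write $|\cdot|$ for the Euclidean norm of vectors and the Hilbert–Schmidt norm of matrices and tensors, and $\|\cdot\|$ for the norm of $L^2(\mu)$. Positive constants $c,C$ depend only on $\kappa$. In Sections 2 and 5 they are absolute.

An *ensemble method of size $M$* selects points $X_1,\dots,X_M$, each as a function of a random seed and of the earlier data. For each $i$ it receives a fresh draw $Y_i$ from the law of $Y$ given $X=X_i$. It then returns a function $\widehat H$. The method may use $\mu$. We call it *passive* if the $X_i$ are independent draws from $\mu$. Its risk is
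$$\mathcal R(\widehat H)=\sup_{\mathcal P(\mu)}\frac{E\|\widehat H-H\|^2}{\sigma^2}.$$
Thus $1+\mathcal R(\widehat H)$ is the worst-case ratio of its prediction error to the optimal one. Let $\mathcal R_M(\mu)$ be the infimum of the risk over passive methods, and $\mathcal R^{\rm ad}_M(\mu)$ the infimum over all methods. Both are unchanged by invertible affine maps of $X$.

The *Gaussian estimate* is the passive method
$$\widehat H_G(x)=\bar Y+\widehat\Sigma_{YX}\widehat\Sigma_{XX}^{-1}(x-\bar X),$$
formed from ensemble means and covariances. It is the least squares affine fit and makes no use of $\mu$.

For $36n\le M\le e^n$ define
$$t=\frac n{\log M},\qquad d_M=\frac{\log M}{\log(et)}. \tag{1}$$
Then $1\le d_M\le\log M$. We shall show that under (A2) both minimax risks are of order $n/d_M^2$ for $36n\le M\le e^{cn}$.

All our examples come from one observation. Let $\xi$ have density $\frac12e^{-|y|}$ and be independent of $X\sim e^{-V}$. Then
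$$V+H\text{ and }V-H\text{ convex}\quad\Longrightarrow\quad (X,\,H(X)+\xi)\text{ satisfies (A1), with }\sigma^2=2. \tag{2}$$
Indeed, $V(x)+|y-H(x)|$ is the maximum of the two convex functions $V(x)\pm(y-H(x))$. Here $V$ may take the value $+\infty$.

## 2. Second derivatives of conditional expectations

We use Prékopa's theorem [7], which says that marginals of log-concave functions are log-concave. Call $(X,Y)$ *regular* if its law is a log-concave law convolved with a nondegenerate spherical Gaussian. In that case the joint density $e^{-\Phi}$, the marginal density $e^{-V}$ and the conditional distribution function $F(x,y)$ are smooth and positive.

Define the conditional quantile $q(x,s)$ by $F(x,q(x,s))=s$ for $0<s<1$. It is smooth. A prime will denote $\partial_s$, and $\nabla$ will act on the variable $x$ of $q$. Put
$$w(x)=q(x,\tfrac34)-q(x,\tfrac14).$$

**Lemma 2.1.** *Let $(X,Y)$ be regular, with $\nabla^2V\preceq I$. For $0<s\le\frac12$,*
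$$-2wI\preceq\nabla^2q(\cdot,s)\preceq 2\,\frac{1-s}{s}\,wI,\qquad |\nabla q(\cdot,s)-\nabla q(\cdot,\tfrac12)|\le\frac{2w}{\sqrt s}. \tag{3}$$
*Moreover $|\nabla w|\le4w$ and $\|w\|\le4\sigma$.*

**Proof.** The function $1/q'$ is the conditional density evaluated at $q$. Its derivative in $s$ is $-\Phi_y(x,q)$, which is nonincreasing, so $1/q'$ is positive and concave in $s$. By the mean value theorem it equals $1/(2w)$ at some point. Hence
$$q'(x,s)\le\frac{2w(x)}{\min(s,1-s)},\qquad 0<s<1. \tag{4}$$

By Prékopa's theorem, $\Theta(x,y)=V(x)-\log F(x,y)$ is convex. Differentiate the identity $\Theta(x,q(x,s))=V(x)-\log s$ twice in $x$ and discard the nonnegative term containing the Hessian of $\Theta$. Since $\Theta_y(x,q)=-1/(sq')$, we get $-\nabla^2q/(sq')\preceq\nabla^2V$. The same argument applies to $1-F$, and so
$$-s\nabla^2V\preceq D\preceq(1-s)\nabla^2V,\qquad\text{where }D=\nabla^2q/q'. \tag{5}$$
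Together with (4), this gives the first part of (3).

Next we use the identity $\Phi(x,q)-\log q'=V$. Its derivative in $s$ gives $\Phi_y=q''/(q')^2$. Its second derivative in $x$, with the Hessian of $\Phi$ discarded, gives
$$\frac{q''}{(q')^2}\nabla^2q-\frac{\nabla^2q'}{q'}+\frac{\nabla q'\otimes\nabla q'}{(q')^2}\preceq\nabla^2V .$$
The first two terms add up to $-D'$. By (5), the matrix $D+s\nabla^2V$ lies between $0$ and $I$. Integrating over compact subintervals of $(0,1)$ and passing to the limit, we obtain
$$\int_0^1\frac{\langle\nabla q',\theta\rangle^2}{(q')^2}\,ds\le1\qquad\text{for every unit vector }\theta .$$
By the Cauchy–Schwarz inequality, for $s_1<s_2$,
$$|\nabla q(x,s_2)-\nabla q(x,s_1)|^2\le\int_{s_1}^{s_2}(q')^2\,ds .$$
Both gradient bounds now follow from (4). Finally, Chebyshev's inequality gives $w(x)^2\le16\operatorname{Var}(Y|X=x)$. □

The second differentiation above is the infinitesimal form of the transport proof of Prékopa's theorem; compare Ball, Barthe and Naor [8].

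Since $H=\int_0^1q\,ds$, we would like to integrate (3) in $s$, but the bound $1/s$ is not integrable. The next proof gains the missing power of $s$ by averaging over $x$ first.

**Theorem 2.2.** *Assume (A1), and let $X$ have density $e^{-V}$ with $V\in C^\infty(\mathbb R^n)$ and $\nabla^2V\preceq\kappa I$. Then $H$ has weak second derivatives, and*
$$E|\nabla^2H(X)|^2\le C\kappa^2n\,\sigma^2, \tag{6}$$
*where $C$ is an absolute constant.*

**Proof.** By scaling we may take $\kappa=1$. Suppose first that the pair is regular. Fix $s\le\frac12$, and put $b=(1-s)/s$ and $f=q(\cdot,s)-q(\cdot,\frac12)$.

By (3), each eigenvalue $\lambda$ of $\nabla^2q(\cdot,s)$ satisfies $(\lambda+2w)(2bw-\lambda)\ge0$, that is,
$$\lambda^2\le2(b-1)w\lambda+4bw^2 .$$
Also $\Delta q(\cdot,\frac12)\le2nw$. Summing over the eigenvalues gives
$$|\nabla^2q(\cdot,s)|^2\le2(b-1)\,w\Delta f+\frac{8nw^2}{s}. \tag{7}$$

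Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $|\nabla\chi|\le1$. Put $A=\|\chi w\nabla V\|$. Integration by parts and the bound $|\nabla w|\le4w$ give
$$A^2=\int\operatorname{div}(\chi^2w^2\nabla V)\,d\mu\le n\|w\|^2+10A\|w\|,$$
so that $A\le(\sqrt n+10)\|w\|$. Integrating by parts again and using (3),
$$\int\chi w\Delta f\,d\mu=-\int\langle\nabla f,\;w\nabla\chi+\chi\nabla w-\chi w\nabla V\rangle\,d\mu\le\frac{2(\sqrt n+15)}{\sqrt s}\|w\|^2 .$$
Multiply (7) by $\chi$, integrate, and let $\chi$ increase to $1$. As $0\le b-1\le1/s$, the result is
$$\|\nabla^2q(\cdot,s)\|^2\le72\,n\,s^{-3/2}\|w\|^2 .$$
Replacing $Y$ by $-Y$ gives the corresponding bound for $s\ge\frac12$. Since $s^{-3/4}$ is integrable at $0$, Fubini's theorem shows that $\nabla^2H=\int_0^1\nabla^2q\,ds$ weakly. Minkowski's inequality and $\|w\|\le4\sigma$ then give (6).

In the general case, add independent $N(0,\varepsilon I)$ noise to $(X,Y)$, and let $V_\varepsilon,H_\varepsilon,\sigma_\varepsilon$ refer to the new pair. For each $z$ the function $x\mapsto e^{|x|^2/2-V(x-z)}$ is log-convex. Mixtures preserve log-convexity, so $\nabla^2V_\varepsilon\preceq I$.

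If $\gamma_\varepsilon$ is the noise density on $\mathbb R^n$, then
$$H_\varepsilon=\frac{(He^{-V})*\gamma_\varepsilon}{e^{-V}*\gamma_\varepsilon}.$$
Hence $H_\varepsilon\to H$ in $L^1_{\rm loc}$, while $V_\varepsilon\to V$ locally uniformly. Approximating $H$ in $L^2(\mu)$ by bounded continuous predictors shows that $\limsup\sigma_\varepsilon\le\sigma$. Weak compactness and lower semicontinuity on each ball now yield (6). □

The factor $n$ cannot be reduced, as is seen by taking $X$ standard Gaussian and $H(x)=|x|^2/2$ in (2).

## 3. Ensemble estimates

We assume (A2) in this section and the next. Let $L=\Delta-\langle\nabla V,\nabla\rangle$. Three known facts will be used.

**(F1)** If $\nabla f\in L^2(\mu)$, then $f\in L^2(\mu)$ and $\operatorname{Var}_\mu f\le\|\nabla f\|^2$. For unit $\theta$ we have $P(|\langle X-EX,\theta\rangle|>s)\le2e^{-s^2/2}$. The operator $-L$ has an orthonormal eigenbasis $(\varphi_j)$ with eigenvalues $\lambda_j\ge0$, and hypercontractivity gives $\|\varphi_j\|_{L^4(\mu)}\le3^{\lambda_j/2}$. See [9]. By E. Milman's comparison theorem [10], the ordered eigenvalues are at least those of the standard Gaussian law. Hence, for an integer $d$, at most $\binom{n+d}{d}$ of them lie in $[0,d]$.

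**(F2)** If $\zeta$ is an affine function of a log-concave vector and $E\zeta^2=1$, then $E\zeta^4\le C$ and $P(|\zeta|\le s)\le Cs$ for all $s>0$, with $C$ absolute [11].

**(F3)** Let $Z\in\mathbb R^k$ satisfy $EZZ^T=I$ and $P(|\langle Z,\theta\rangle|\le s)\le Ks$ for all unit $\theta$ and all $s>0$. Let $\lambda_{\min}$ be the least eigenvalue of the empirical second moment matrix of $M\ge6k$ independent copies of $Z$. Then $P(\lambda_{\min}\le s)\le(K's)^{M/6}$ for $0<s<1$, where $K'$ depends only on $K$ (Mourtada [12]).

**Proposition 3.1.** *Under (A2), $cn\le\mathcal R(\widehat H_G)\le Cn$ for every $M\ge18n$.*

**Proof.** Apply the Poincaré inequality in (F1) first to $\nabla H$ and then to $H$ minus an affine function. By Theorem 2.2 this gives an affine $\ell$ with $\|H-\ell\|^2\le Cn\sigma^2$. So $R=Y-\ell(X)$ satisfies $ER^2\le Cn\sigma^2$.

Let $Z=(1,\operatorname{Cov}(X)^{-1/2}(X-EX))$. By (F2) and (F3), $E\lambda_{\min}^{-2}\le C$. The function $\widehat H_G-\ell$ is the least squares affine fit to the values $R_i=Y_i-\ell(X_i)$, so
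$$\lambda_{\min}\|\widehat H_G-\ell\|^2\le\frac1M\sum_iR_i^2 .$$
The Cauchy–Schwarz inequality and (F2) give $E\|\widehat H_G-\ell\|^2\le C(ER^4)^{1/2}\le Cn\sigma^2$. This proves the upper bound.

For the lower bound, center $\mu$ and take $H=V$ in (2). Let $\zeta=\langle X,\nabla V(X)\rangle-n$. Integration by parts gives $E[\zeta f(X)]=E\langle X,\nabla f(X)\rangle$. Hence $\zeta$ is orthogonal to all affine functions, $E[\zeta V(X)]=n$, and
$$E\zeta^2=n+E\langle\nabla^2V(X)X,X\rangle\le(1+\kappa)n .$$
Every affine function is therefore at squared distance at least $n/(1+\kappa)$ from $H$. □

We now correct the Gaussian estimate by a projection estimator. When $\mu$ is Gaussian, the correction is a Hermite polynomial expansion.

**Theorem 3.2.** *Under (A2), $\mathcal R_M(\mu)\le Cn/d_M^2$ for $36n\le M\le e^n$.*

**Proof.** Let $d=\lfloor d_M/10\rfloor$. If $d=0$, Proposition 3.1 suffices, so assume $d\ge1$. Since $n/d_M=t\log(et)$,
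$$d\log\frac{50n}{d}\le\frac{d_M}{10}\log\big(500\,t\log(et)\big)\le\frac{2+\log500}{10}\log M\le\log M .$$
Using $\binom{n+d}d\le(2en/d)^d$ and $18e<50$, we get
$$\frac{3^d}{M}\binom{n+d}{d}\le3^{-d}\le d^{-2}. \tag{8}$$

For smooth compactly supported $f$, the integrated Bochner identity gives
$$\|Lf\|^2=\|\nabla^2f\|^2+\int\langle\nabla^2V\,\nabla f,\nabla f\rangle\,d\mu\le\|\nabla^2f\|^2+\kappa\|f\|\|Lf\| .$$
It follows that
$$\sum_j\lambda_j^2\langle f,\varphi_j\rangle^2\le2\|\nabla^2f\|^2+\kappa^2\|f\|^2 . \tag{9}$$
By cutoff, mollification and Fatou's lemma, (9) holds whenever $f$, $\nabla f$ and $\nabla^2f$ are in $L^2(\mu)$.

Compute $\widehat H_G$ from the first $\lceil M/2\rceil$ members, and put $f=H-\widehat H_G$. Let $\hat a_j$ be the average of $(Y_i-\widehat H_G(X_i))\varphi_j(X_i)$ over the remaining members. Define
$$\widehat H=\widehat H_G+\sum_{\lambda_j\le d}\hat a_j\varphi_j .$$
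Condition on the first half of the ensemble. Then $\hat a_j$ has mean $\langle f,\varphi_j\rangle$. Since $Y-\widehat H_G(X)$ is an affine function of $(X,Y)$, (F1) and (F2) bound the variance of $\hat a_j$ by $C3^d(\sigma^2+\|f\|^2)/M$ when $\lambda_j\le d$.

We sum these variances using (8), and bound the omitted coefficients using (9). This gives
$$E\|\widehat H-H\|^2\le\frac C{d^2}\Big(\sigma^2+E\|f\|^2+\|\nabla^2H\|^2\Big)\le\frac{Cn\sigma^2}{d^2},$$
by Proposition 3.1 and Theorem 2.2. Finally, $d\ge d_M/20$. □

## 4. A lower bound for all ensemble methods

In view of (2), we seek a random function $H$ of size $\sqrt n/d_M$ that cannot be predicted from $M$ simulations, and for which $|x|^2/2\pm H$ are both convex. We start from a Gaussian field which, on large spheres, is the pure spherical spin glass of degree $d$ [13]. We show that it has the required curvature at most points, and then repair it at the others.

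Center $\mu$, let $n\ge2$, and put $r^2=n/(e^3\kappa)$. By (A2), the density of $\mu$ is at most $(\kappa/2\pi)^{n/2}$. A ball of radius $r$ has volume at most $(2\pi er^2/n)^{n/2}$. Thus
$$P(|X|<r)\le e^{-n}. \tag{10}$$

Fix a smooth function $\vartheta$ equal to $0$ on $[0,\frac12]$ and to $\pi/2$ on $[1,\infty)$. Define a smooth map from $\mathbb R^n$ to the unit sphere of $\mathbb R^{n+1}$ by
$$U(x)=\Big(\sin\vartheta(|x|)\,\frac{x}{|x|},\ \cos\vartheta(|x|)\Big).$$
For an integer $d\ge1$, let $g$ be a standard Gaussian vector in $(\mathbb R^{n+1})^{\otimes d}$, and set
$$\Psi(x)=U(x/r)^{\otimes d},\qquad G(x)=\langle g,\Psi(x)\rangle .$$
Each $G(x)$ is standard normal, and $|G|\le|g|$ everywhere.

**Definition 4.1.** A point $x$ is *$\Lambda$-good* for $G$ if
$$|G(x+h)-G(x)-\langle\nabla G(x),h\rangle|\le\frac\Lambda2|h|^2\qquad\text{for all }h\in\mathbb R^n .$$

**Lemma 4.2.** *There is $C_1=C_1(\kappa)\ge1$ such that, with $\Lambda=C_1d/\sqrt n$, each fixed $x$ is $\Lambda$-good with probability at least $1-2^{-9}$.*

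**Proof.** Let $u$ be the restriction of $U$ to a line parametrized at unit speed. Its first three derivatives are bounded by an absolute constant, because the line lies in a two dimensional subspace. Put $k(s,s')=\langle u(s),u(s')\rangle$. Then
$$\Big|\frac{d^j}{ds^j}u(s)^{\otimes d}\Big|^2=\partial_s^j\partial_{s'}^j\,k^d\,\Big|_{s'=s}.$$
The chain rule expresses the right side as a sum over partitions of the $2j$ derivatives. A partition with $b$ blocks contributes at most $Cd^b$. On the diagonal, $k=1$ and both first derivatives of $k$ vanish. So only partitions without singletons contribute, and these have $b\le j$. By polarization, the $j$th derivative of $\Psi$ has multilinear operator norm at most $a^j$ for $j=1,2,3$, where $a=C\sqrt d/r$.

Rescale the variable so that $a=1$. For $\tau>0$ and $|\theta|\le1$, let
$$R(\tau,\theta)=\frac{\Psi(x+\tau\theta)-\Psi(x)-\tau D\Psi(x)\theta}{\tau^2}=\int_0^1(1-s)\,D^2\Psi(x+s\tau\theta)[\theta,\theta]\,ds .$$
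For $\tau\le1$, the second expression gives $|\partial_\tau R|\le1$. For $\tau\ge1$, the first gives $|\partial_\tau R|\le6/\tau^2$. In both cases the derivative in $\theta$ has operator norm at most $2$. Hence $R$ is a $25$-Lipschitz function of $(\tau/(1+\tau),\theta)$.

The Sudakov–Fernique inequality [14] says that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum. Comparison with a linear process gives
$$E\sup_{\tau,\theta}\langle g,R\rangle\le25(1+\sqrt n).$$
As $R(\tau,0)=0$, symmetry yields $E\sup|\langle g,R\rangle|\le100\sqrt n$. Markov's inequality, with the scaling undone, proves the claim for $\Lambda=Ca^2\sqrt n$, which is of order $d/\sqrt n$. □

The repair is a form of Ilmanen's insertion lemma; see [15]. We include the short argument by convex envelopes.

**Lemma 4.3.** *There is a function $\widetilde G$, depending continuously on $g$ in the supremum norm, such that $|\widetilde G|\le|g|$, the functions $\Lambda|x|^2/2\pm\widetilde G$ are convex, and $\widetilde G=G$ at every $\Lambda$-good point.*

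**Proof.** Put $Q(x)=\Lambda|x|^2/2$. Let $G_+$ be the infimum of all functions $Q+\ell$, with $\ell$ affine, that lie above $G$. Let $\widetilde G+Q$ be the convex envelope of $f=G_++Q$. Then
$$\inf G\le\widetilde G\le G_+\le\sup G .$$
Since $G_+-Q$ is concave,
$$f(x+h)+f(x-h)-2f(x)\le2\Lambda|h|^2 .$$
The convex envelope inherits this inequality, because a convex combination $x=\sum\alpha_ix_i$ gives $x\pm h=\sum\alpha_i(x_i\pm h)$. Hence $\widetilde G-Q$ is concave.

At a good point $x$, the upper paraboloid in Definition 4.1 shows that $G_+(x)=G(x)$. The lower paraboloid plus $Q$ is an affine minorant of $f$, so $\widetilde G(x)\ge G(x)$. Thus $\widetilde G(x)=G(x)$.

Finally, the map $G\mapsto\widetilde G$ is monotone and commutes with adding constants. It is therefore $1$-Lipschitz in the supremum norm. □

We can now prove the main result.

**Theorem 4.4.** *For each $\kappa\ge1$ there are $c_0,c,C>0$ such that, for every $\mu$ satisfying (A2) and every $M$ with $36n\le M\le e^{c_0n}$,*
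$$c\,\frac n{d_M^2}\le\mathcal R^{\rm ad}_M(\mu)\le\mathcal R_M(\mu)\le C\,\frac n{d_M^2},\qquad d_M=\frac{\log M}{\log(en/\log M)} .$$

**Proof.** By Theorem 3.2, only the first inequality remains. Take $d=\lceil16d_M\rceil$, so that $d\le17d_M\le17n/t$. Since $t\ge1/c_0$, we can choose $c_0$ so small that
$$n\ge2,\qquad d\le n,\qquad e^{-n}\le M^{-8},\qquad 4d/r^2\le(et)^{-1/2}. \tag{11}$$

Let $\Lambda$ be as in Lemma 4.2, and put $H=\widetilde G/\Lambda$ and $Y=H(X)+\xi$. By (A2) and Lemma 4.3, the functions $V\pm H$ are convex. By (2), every value of $g$ gives a law in $\mathcal P(\mu)$ with $\sigma^2=2$. Fix any ensemble method. We bound its error from below on average over $g$.

*Step 1: the information in the ensemble.* Let $\mathcal D$ consist of the seed and $Y_1,\dots,Y_M$. However $X_i$ is chosen,
$$E|Y_i|\le1+E|g|/\Lambda\le1+\sqrt n\,(n+1)^{d/2}\le(n+1)^n .$$
The differential entropy of $Y_i$ is at most $1+\log(2E|Y_i|)$. Given $g$ and the past, it is $1+\log2$. The chain rule for mutual information gives
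$$I(g;\mathcal D)\le Mn\log(n+1)\le M^3 .$$
A law with mean $v$ has relative entropy at least $|v|^2/2$ with respect to the standard Gaussian law. So $\hat g=E[g|\mathcal D]$ satisfies
$$E|\hat g|^2\le2M^3. \tag{12}$$

*Step 2: the field at a new point.* Let $S=E[\Psi(X)\Psi(X)^T]$, and let $X'$ be an independent copy of $X$. By (F1), $E\langle X,\theta\rangle^{2d}\le2^{d+1}d!\le(4d)^d$ for unit $\theta$. With (10), (11) and (1), this gives
$$|S|^2=E\langle U(X/r),U(X'/r)\rangle^{2d}\le2e^{-n}+(4d/r^2)^d\le3M^{-8}.$$
Let $X_0\sim\mu$ be independent of everything else. The best predictor of $G(X_0)$ from $(\mathcal D,X_0)$ is $\langle\hat g,\Psi(X_0)\rangle$. By (12), its mean square error is
$$1-E\langle S\hat g,\hat g\rangle\ge1-\frac{2\sqrt3}{M}\ge\frac34 . \tag{13}$$

*Step 3: passing to the repaired field.* Let $T$ be truncation to $[-2,2]$. Evaluate all functions at $X_0$, and let $\|\cdot\|_2$ be the $L^2$ norm over all the randomness. Since $G(X_0)$ is standard normal, $\|G-TG\|_2<1/9$. By Lemmas 4.2 and 4.3, $P(G(X_0)\ne\widetilde G(X_0))\le2^{-8}$, so $\|TG-T\widetilde G\|_2\le1/4$.

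The map $T$ is a contraction, and (13) applies to the predictor $T(\Lambda\widehat H)$. Therefore
$$\Lambda\|\widehat H-H\|_2\ge\|T(\Lambda\widehat H)-T\widetilde G\|_2\ge\frac{\sqrt3}2-\frac19-\frac14>\frac12 .$$
Hence $\mathcal R(\widehat H)\ge1/(8\Lambda^2)\ge cn/d_M^2$. □

**Corollary 4.5.** *Fix $\kappa$ and assume (A2).*

*(i) In the range of Theorem 4.4, the ratio $\mathcal R(\widehat H_G)/\mathcal R_M^{\rm ad}(\mu)$ is of order $d_M^2$. As $n\to\infty$, it stays bounded if and only if $\log M=O(\log n)$.*

*(ii) For fixed $\varepsilon>0$ and all large $n$, the least $M$ with $\mathcal R_M(\mu)\le\varepsilon$ satisfies*
$$c\sqrt{n/\varepsilon}\,\log n\le\log M\le C\sqrt{n/\varepsilon}\,\log n .$$
*The same holds for $\mathcal R^{\rm ad}_M(\mu)$.*

**Proof.** Part (i) follows from Theorem 4.4 and Proposition 3.1. For (ii), the risks are nonincreasing in $M$, and $\log M\sim b\sqrt{n/\varepsilon}\log n$ gives $d_M\sim2b\sqrt{n/\varepsilon}$. Apply Theorem 4.4 with $b$ small and with $b$ large. □

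**Remark 1.** The moment, Lipschitz and sparsity hypotheses of [2] do not remove the lower bound. Set $\widetilde G=0$ when $|g|$ exceeds a level that is exceeded with probability $2^{-9}$. The proof is unchanged, since Step 3 allows an exceptional probability of $2^{-8}$. The functions $H$ are now uniformly bounded and have $1$-Lipschitz gradients, so they are uniformly Lipschitz. The conditional laws are translates of a single log-concave law, so they are Lipschitz in the Wasserstein-1 metric. Rescaling $X$ and then $Y$ meets any prescribed moment, Lipschitz and stochastic sparsity bounds, and leaves the normalized error unchanged.

**Remark 2.** Theorem 4.4 also holds for $Y\in\mathbb R^m$, with $\sigma^2=E|Y-H(X)|^2$ and constants independent of $m$. For the upper bound, treat each log-concave pair $(X,Y_j)$ separately and add the errors. For the lower bound, append independent Gaussian coordinates of negligible variance.

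## 5. General log-concave inputs

The argument of [2] rests on approximate Gaussianity of most low dimensional projections. By [3], every isotropic log-concave law has this property. One may ask whether isotropy and log-concavity could replace (A2) in Theorem 3.2. They cannot.

The example uses random caps, in the manner of Nazarov [16]. The idea of hiding many small pieces of a convex body and then taking products is due to Goyal and Rademacher [17], who used it for learning convex bodies.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, whenever $2\le M\le e^{n/26}$, some isotropic log-concave law $\mu$ on $\mathbb R^n$, depending on $M$, satisfies*
$$\mathcal R_M(\mu)\ge\frac{cn}{\log M}.$$

**Proof.** Let $k=\lceil8\log(4M)\rceil$, so that $8\le k\le26\log M\le n$. Let $\nu_0$ be the uniform law on the unit ball of $\mathbb R^k$. For a unit vector $v$, put
$$h_v(x)=k\big(\langle v,x\rangle-\tfrac12\big)_+ .$$
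Let $p$ be the probability that a uniform unit vector has first coordinate above $\frac12$. The standard cap estimate gives $p\le e^{-k/8}\le1/(4M)$. For each $x$ in the ball, a uniform $v$ has $h_v(x)>0$ with probability at most $p$. By rotation invariance, $\nu_0(h_v>0)\le p$ for every $v$.

A coordinate has density $b_k(1-s^2)^{(k-3)/2}$ on the sphere and $b_{k+2}(1-s^2)^{(k-1)/2}$ on the ball, where the normalizing constants satisfy $b_{k+2}\ge b_k$. Hence
$$p\le\frac{2b_k}{k-1}\Big(\frac34\Big)^{(k-1)/2},\qquad \nu_0(1\le h_v\le2)\ge\frac{b_k}{k}\Big(\frac34\Big(1-\frac4k\Big)\Big)^{(k-1)/2}\ge cp .$$

Draw $N=\lfloor1/(2p)\rfloor$ independent uniform unit vectors. Let $h_1,\dots,h_N$ be the corresponding functions and $W=\sum_ih_i$. Consider the event that $1\le h_i\le2$ and all the other functions vanish. It gives
$$E\sum_i\int h_i^2e^{-W}d\nu_0\ge Ne^{-2}\,cp\,(1-Np)\ge c',$$
with $c'>0$ absolute. Fix vectors for which the sum is at least $c'$.

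Since $\nu_0(W>0)\le\frac12$, we have $\frac12\le\int e^{-W}d\nu_0\le1$. The log-concave probability measure $\nu$ proportional to $e^{-W}\nu_0$ therefore satisfies
$$\sum_i\int h_i^2\,d\nu\ge c',\qquad\nu(h_i>0)\le\frac1{2M}. \tag{14}$$

Let $\mu$ be the product of $J=\lfloor n/k\rfloor$ copies of $\nu$ and a standard Gaussian law on the remaining coordinates. Write $x^{(j)}$ for the $j$th block. With independent uniform signs $\epsilon_{ij}$, put
$$H(x)=\sum_{j\le J}\sum_{i\le N}\epsilon_{ij}\,h_i(x^{(j)}),\qquad Y=H(X)+\xi .$$
In $V\pm H$, each convex function $h_i(x^{(j)})$ has coefficient $0$ or $2$. So (2) applies.

Call the pair $(i,j)$ *unseen* if $h_i(X_l^{(j)})=0$ for all $l\le M$. By (14), each pair is unseen with probability at least $\frac12$. Unseen signs do not enter the likelihood. Given the data, they remain uniform and independent of each other and of the other signs. The posterior variance of $H(x)$ is thus at least $\sum_{\text{unseen}}h_i(x^{(j)})^2$.

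By (14), every passive method has average squared error at least $c'J/2\ge cn/\log M$, while $\sigma^2=2$. An affine change of variables makes $\mu$ isotropic without changing the risk. □

For general log-concave inputs, a bounded risk under independent sampling can therefore require $e^{\Omega(n)}$ members, against $\exp(\Theta(\sqrt n\log n))$ under (A2).

## 6. Concluding remarks

For jointly log-concave pairs with well-conditioned inputs, the Gaussian approximation has a minimax justification. It can lose a factor of order $n$ against the exact conditional expectation, but so can every method that uses polynomially many simulations. This includes methods that know the input law and place their ensemble adaptively.

Several questions remain. We have not determined the dependence on $\kappa$. The improved estimator of Theorem 3.2 uses the law of $X$. We have no matching upper bound for Theorem 5.1. As in [2], the results concern a single estimation step, and the accumulation of error in a filter is not addressed.
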